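# The Bandwidth Cost of Running in Diameter Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** With unbounded messages, every task can be solved in $D$ rounds on a network with $n$ nodes and diameter $D$. Olivetti (2017) studied how round complexity falls as the bandwidth $B$ grows, treating the diameter as an additive term that does not depend on $B$. We show that the coefficient of this term does depend on $B$, even for the simplest tasks.

Suppose that every node holds one bit and all nodes must learn the parity. For $5\le D\le n^{1-\varepsilon}$ and $B\le n/\log^3 n$, we construct networks on which this takes $D+\Omega(\min\{D,\sqrt{n/B}/\log n\})$ rounds, even with randomization and with the network known in advance. The second term is tight up to the logarithm. For $\sqrt{n\log n}\le B\le cn/(D\log n)^2$, with $c$ a small constant, the worst-case complexity on known networks is exactly $\frac32D\pm O(1)$. The lower bound also holds for OR when $D$ is unknown, and for leader election when, in addition, $n$ is known only up to a factor 2.

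For $n^{2/3}\le D\le n/4$ and $\log^2n\le B\le n$, we show that the randomized complexity of Minimum Spanning Tree is $D+\tilde\Theta(\sqrt{n/B})$. That of Single Source Shortest Path, with any constant approximation ratio $1<\alpha<3$, is $D+\tilde\Theta((n^2/B)^{1/3})$.

## 1 Introduction

### 1.1 Context

In the CONGEST$_B$ model, a link carries $B$ bits per round in each direction. Olivetti [17] classified problems by the speedup obtained when $B$ is multiplied by a factor $\mathcal X$. A problem is *bandwidth efficient* if the speedup is linear in $\mathcal X$, *sensitive* if it is sublinear, and *insensitive* if it is constant. He solved Minimum Spanning Tree (MST) and approximate Single Source Shortest Path (SSSP) in $\tilde O(D+\sqrt{n/B})$ rounds, and assigned both the speedup $\sqrt{\mathcal X}$. His example of an insensitive problem is a pointer chasing task. He also asked how much bandwidth a task needs in order to be solved in $O(D)$ rounds.

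His speedup is defined from the exact round complexity, after discarding additive terms that do not depend on $B$, such as the diameter. The known bounds do not determine this quantity. The lower bound $\tilde\Omega(\sqrt{n/B})+\Omega(D)$ is really the maximum of two separate bounds, so it says nothing about $B$ once $D\ge\sqrt{n/B}$. The algorithms, in turn, cross the network several times.

We therefore ask how far these results can be improved when the diameter is counted exactly. If a problem has worst-case complexity $T$ on $n$-node networks of diameter $D$, we call $T-D$ its *overhead*. With unbounded messages there is no overhead.

### 1.2 Our Results

In this summary, $5\le D\le n^{1-\varepsilon}$ and $B\le n/\log^3n$. The theorems give the full ranges. All lower bounds hold for randomized algorithms.

- **Parity** (Theorems 3 and 6). On known networks, the overhead is $\Omega(\min\{D,\sqrt{n/B}/\log n\})$ and $O(\min\{D,\sqrt{n/B}\})$. For $B\le cn/(D\log n)^2$, at least $\frac32D-2$ rounds are needed. The constant $\frac32$ is optimal once $B=\omega(\sqrt{n\log n/D^3})$ and $D\to\infty$.
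- **OR and leader election** (Theorems 8 and 9). The same lower bounds hold when $D$ is unknown. For leader election, we also assume that $n$ is known only up to a factor 2. For $B=\Omega(\log n)$, the overhead is $\tilde\Theta(\min\{D,\sqrt{n/B}\})$.
- **MST** (Theorems 10 and 12). The overhead is $\Omega(\min\{D,\sqrt{n\log n/B}\})$. For $B=\Omega(\log^2n)$, a randomized algorithm has overhead $\tilde O(\sqrt{n/B})$.
- **SSSP** (Theorems 13 and 14). For every constant approximation ratio $1<\alpha<3$, the overhead is $\Omega(\min\{D,(n^2/B)^{1/3}\})$. For $B=\Omega(\log n)$, a randomized algorithm has overhead $\tilde O((n^2/B)^{1/3})$.

These bounds have three consequences for the classification in [17].

First, parity is insensitive in a very strong sense. For $D=n^{2/5}$, its complexity on known networks is $(\frac32+o(1))D$ for every bandwidth from a single bit up to $cn^{1/5}/\log^2n$. It drops to $(1+o(1))D$ when $B=\omega(n^{1/5})$.

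Second, MST and approximate SSSP behave differently. For $D\ge n^{2/3}$, and up to polylogarithmic factors, the overhead of MST shrinks by $\mathcal X^{1/2}$, whereas that of SSSP with ratio below 3 shrinks by $\mathcal X^{1/3}$. In particular, the bound $\tilde O(D+\sqrt{n/B})$ can be sharpened to $D+\tilde O(\sqrt{n/B})$ for MST, but not for SSSP.

Third, we answer the question of [17] with $(1+\delta)D$ in place of $O(D)$, for any constant $0<\delta<1/3$ and $n^\varepsilon\le D\le n^{1/2-\varepsilon}$. Under the assumptions above, the bandwidth required is $\tilde\Theta(n/D^2)$ for parity, OR, leader election and MST. It is $\tilde\Theta(n^2/D^3)$ for SSSP with ratio $1<\alpha<3$. By this measure, the parity of $n$ bits is as hard as MST.

## 2 Related Work

For logarithmic bandwidth, Kutten and Peleg [13] construct an MST in $O(D+\sqrt n\log^*n)$ rounds, and Becker et al. [3] approximate SSSP within any constant ratio $1+\epsilon$ in $\tilde O(D+\sqrt n)$ rounds. Olivetti [17] extended both algorithms to general $B$. The matching lower bounds of Peleg and Rubinovich [19] and Das Sarma et al. [5] use many long parallel paths, as we do in Sections 6 and 7. Their networks have small diameter, and attaching a long path to them does not make the two terms add up.

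Parity, OR and leader election take $O(D)$ rounds with logarithmic bandwidth [18]. We know of no earlier lower bound for them that exceeds $D$ by more than a constant on static undirected networks. Kuhn and Oshman [12] showed that an unknown diameter costs $\Omega(\sqrt{n/B})$ rounds in *directed* networks, and Yu, Zhao and Jahja [23] proved polynomial bounds for *dynamic* networks. The idea that a stopping time reveals information about the diameter comes from [12].

The closest work on sums concerns other models. Hendrickx et al. [9] found a graph of diameter 2 on which linear iterations, with one real number per node, need three steps to compute the average. Tripathy and Ramamoorthy [22] bound the rate of sum computation in directed acyclic networks, and Zhou and Sun [24] study the rate of all-reduce. Neither of these two works imposes a deadline. Lemma 5 uses an idea from [22]: a receiver that obtains some inputs by other routes must decode the sum of the rest from the bottleneck.

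The network of Section 4 generalizes the one that Abboud, Censor-Hillel and Khoury [1] used against $(\frac32-\varepsilon)$-approximation of the diameter. Theorem 8 is a short step from their reduction. Theorem 3 needs a different argument, because there the network is fixed and known. It relies on matrices of high rank that have small rectangle covers, a phenomenon first exploited by Razborov [20]. We credit other ingredients where they are used.

## 3 Model and Definitions

The network is a connected simple undirected graph with $n$ nodes and diameter $D$. We write $\operatorname{dist}$ for hop distance and $\operatorname{ecc}(v)=\max_u\operatorname{dist}(u,v)$. Identifiers and edge weights are positive integers polynomial in $n$. Throughout, $n$ is sufficiently large, and $\tilde O$ hides factors polylogarithmic in $n$.

Initially a node knows $n$, its input, its identifier, the identifiers of its neighbors and the weights of its incident edges. On a *known network*, it also knows the whole graph, but not the other inputs or weights. On an *unknown network*, it knows nothing else. In particular, it does not know $D$.

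All nodes start together. In each round, every node sends $B$ bits to each neighbor and then receives. Outputs are irrevocable, and a node may go on relaying messages after its output. An algorithm *runs in $T$ rounds* on an instance if, with probability at least $3/4$, all nodes have output correctly by the end of round $T$. Our lower bounds allow shared randomness. A message sent in round $r$ depends only on the random bits and on the initial states within distance $r-1$ of its sender.

We use two lower bounds for two-party protocols with shared randomness and success probability $3/4$.

- **Index.** Alice has $m$ bits and sends one message, from which Bob must recover the bit at a position known only to him. The message needs at least $(1-H(1/4))m>m/6$ bits, where $H$ is the binary entropy. This remains true if Bob knows all the preceding bits (*Augmented Index*; see [15]). The constant comes from Fano's inequality.
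- **Disjointness.** Deciding whether two subsets of an $m$-element set intersect takes $\Omega(m)$ bits [10].

For the algorithms, we need two standard tools. The first is essentially due to Topkis [21].

**Lemma 1 (flooding).** *Suppose that at most $K$ items are placed at the nodes. In each round, every node sends to all its neighbors $\beta$ items that it holds and has not yet sent, or all such items if there are fewer. Then an item that starts at distance $d$ from $v$ reaches $v$ within $d+\lceil K/\beta\rceil$ rounds.*

*Proof.* Let $v_0,\dots,v_d=v$ be a path from the origin of item $e$. We claim that if $v_j$ has not sent $e$ by round $r$, then it has sent at least $\beta(r-j)$ items. This is trivial for $r=0$.

If $v_j$ sends $\beta$ items in round $r$, the claim follows from the claim for $r-1$. Otherwise, $v_j$ has sent everything it held at the start of round $r$, so it did not hold $e$. Hence $j\ge1$, and $v_{j-1}$ had not sent $e$ by round $r-1$. By induction, $v_{j-1}$ had sent at least $\beta(r-j)$ items, and $v_j$ has forwarded all of them.

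Since there are at most $K$ items, $v_j$ sends $e$ by round $j+\lceil K/\beta\rceil$. ∎

On unknown networks, an item has $O(\log n)$ bits. We then let $b=\Theta(B/\log n)$ be the number of items that fit in half a message, so that two procedures can run side by side. The condition $B=\Omega(\log n)$ will always mean $b\ge1$. Ties between weights are broken by identifiers.

**Lemma 2 (Kutten and Peleg [13]; see also [6]).** *For $b\ge1$ and $1\le t\le n/10$, a deterministic algorithm partitions the nodes, in $O(t\log^*n)$ rounds, into $O(n/t)$ rooted subtrees of the MST, each of depth $O(t)$.*

We call these subtrees *fragments*.

## 4 Parity

In the Parity problem, each node holds a bit, and every node must output the sum of all bits modulo 2. On a known network, a convergecast followed by a broadcast takes $2D$ rounds with $B=1$.

**Theorem 3.** *For every constant $0<\varepsilon<1$ there is $c>0$ with the following property. Let $B\ge1$ and $D\le n^{1-\varepsilon}$, and let $t\ge1$ be an integer such that*
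$$4t+1\le D\qquad\text{and}\qquad t\le c\,\frac{\sqrt{n/B}}{\log n}.\tag{1}$$
*Then there is a network with $n$ nodes and diameter $D$ on which Parity needs at least $D+2t$ rounds, even if the network is known.*

The idea is to give each receiver several overlapping views of the inputs, and too little time for the senders to agree on who reports which input.

**The network.** Let $X$ and $Y$ be finite sets. Let $\mathcal Q$ be a nonempty family of *rectangles* $Q=X_Q\times Y_Q$, with $\emptyset\ne X_Q\subseteq X$ and $\emptyset\ne Y_Q\subseteq Y$. Put $\ell=D-4t\ge1$. The network $N(\mathcal Q)$ has three parts.

- The *left side* has a hub $u$, nodes $x_i$ and $a_i$ for each $i\in X$, and a node $c_Q$ for each $Q\in\mathcal Q$. Separate paths of length $t$ join $a_i$ to $x_i$, to $u$, and to every $c_Q$ with $i\in X_Q$.
- The *right side* is built in the same way from $Y$ and the sets $Y_Q$. Its nodes are called $u'$, $y_j$, $a'_j$ and $c'_Q$.
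- For each $Q$, a path of length $\ell$, called the *bridge* of $Q$, joins $c_Q$ to $c'_Q$.

If $|X|,|Y|\le m$ and each index is used by at most $\Delta$ rectangles, the network has $O(m\Delta t+|\mathcal Q|D)$ nodes. We pad it to exactly $n$ nodes by attaching leaves to the nodes $a_i$ and $a'_j$.

**Lemma 4.**

(a) *The distance from $x_i$ to $c_Q$ is $2t$ if $i\in X_Q$, and at least $4t$ otherwise. The same holds for $y_j$ and $c'_Q$.*

(b) *If no rectangle contains $(i,j)$, then $\operatorname{dist}(x_i,y_j)\ge D+2t$.*

(c) *If the rectangles cover $X\times Y$, the diameter is $D$.*

(d) *Fix the random bits and the initial states outside the left side, and let $T<D+2t$. The behavior of $y_j$ through round $T$ is determined by the messages that each $c_Q$ sends into its bridge in the first $4t$ rounds if $j\in Y_Q$, and in the first $2t$ rounds otherwise.*

*Proof.* (a) A path leaving $x_i$ needs $2t$ steps to reach $u$ or a node $c_{Q'}$ with $i\in X_{Q'}$. Any two of the nodes $u$ and $c_Q$, for $Q\in\mathcal Q$, are at distance at least $2t$.

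(b) A path from $x_i$ to $y_j$ crosses some bridge from left to right. By (a), its length is at least $2t+\ell+2t=D$. If the rectangle of that bridge does not contain $(i,j)$, its length is at least $D+2t$.

(c) By the previous paragraph, the diameter is at least $D$. Every left node is within distance $t$ of some $a_i$, and any two nodes $a_i$ are within distance $2t$ through $u$. So two left nodes are within distance $4t$, and so are two right nodes.

Since $(i,j)$ is covered, $\operatorname{dist}(a_i,a'_j)\le2t+\ell$. Hence a left node and a right node are within distance $D$. A bridge node is within distance $\ell+4t=D$ of every node on either side. Finally, two bridge nodes are joined by one walk through the left side and one through the right side, of total length at most $2\ell+8t=2D$.

(d) Outside the left side, information from the left arrives only through the messages that the nodes $c_Q$ send into their bridges. A message sent by $c_Q$ in round $r$ cannot affect $y_j$, through nodes outside the left side, before round $r+\ell-1+\operatorname{dist}(c'_Q,y_j)$. Since $T\le6t+\ell-1$, it matters only if $r\le6t-\operatorname{dist}(c'_Q,y_j)$. Now apply (a). ∎

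**Lemma 5.** *Let $R$ be an $m\times m$ Boolean matrix that is invertible over $\mathbb F_2$, with rows $X$ and columns $Y$. Let $\mathcal Q_0$ be a family of all-zero rectangles and $\mathcal Q_1$ a family of all-one rectangles that together cover $R$. If Parity can be solved on $N(\mathcal Q_0\cup\mathcal Q_1)$ in $T<D+2t$ rounds, then $4tB\,|\mathcal Q_1|\ge m/6$.*

*Proof.* For $z\in\{0,1\}^X$, consider the execution in which $x_i$ holds $z_i$ and all other nodes hold 0. Let $M_Q(z)$ be the sequence of messages that $c_Q$ sends into its bridge in the first $4t$ rounds. Fix the random bits. By Lemma 4(a), $M_Q(z)$ depends only on the bits $z_i$ with $i\in X_Q$, and its first $2t$ messages do not depend on $z$ at all.

We obtain a protocol for Index. Alice has $w\in\{0,1\}^Y$. She computes the vector $z$ with $R^{\mathsf T}z=w$ over $\mathbb F_2$, and sends $M_Q(z)$ for all $Q\in\mathcal Q_1$. This takes $4tB|\mathcal Q_1|$ bits.

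Bob has a position $j$. Define $z^j$ by $z^j_i=R_{ij}z_i$. The parity of $z^j$ is $w_j$. Bob does not know $z^j$, but he can reconstruct what $y_j$ sees on that input.

- If $Q\in\mathcal Q_1$ and $j\in Y_Q$, then $z^j$ agrees with $z$ on $X_Q$. So $M_Q(z^j)=M_Q(z)$, which Alice has sent.
- If $Q\in\mathcal Q_0$ and $j\in Y_Q$, then $z^j$ vanishes on $X_Q$. So $M_Q(z^j)=M_Q(0)$, which Bob computes himself.
- If $j\notin Y_Q$, only the first $2t$ messages matter, and they agree with those of $M_Q(0)$.

By Lemma 4(d), Bob can compute the output of $y_j$ on input $z^j$. It equals $w_j$ with probability at least $3/4$. The bound for Index gives the claim. ∎

*Proof of Theorem 3.* Let $k=\lceil2/\varepsilon\rceil$. Constants in this proof may depend on $k$. For an even integer $q$, let $X=Y=[q]^k$ and $m=q^k$. Set $R_{ij}=1$ exactly when $i$ and $j$ differ in every coordinate.

Then $R$ is the $k$-th Kronecker power of $J+I$, where $J$ is the $q\times q$ all-one matrix. Over $\mathbb F_2$ we have $(J+I)^2=qJ+I=I$, so $R$ is invertible.

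The zeros of $R$ are covered by the $kq$ rectangles
$$\{i:i_h=\sigma\}\times\{j:j_h=\sigma\},\qquad h\in[k],\ \sigma\in[q].$$
Each index is used by $k$ of them.

To cover the ones, choose uniformly random sets $S_1,\dots,S_k\subseteq[q]$. The rectangle $\prod_hS_h\times\prod_h([q]\setminus S_h)$ is all-one, and it contains any given 1-entry with probability $4^{-k}$. By a union bound over at most $m^2$ entries, some $\lceil3\cdot4^k\ln m\rceil$ such rectangles cover all the ones. Discard those that are empty.

For $m\le n$, the network has $O(mt\log n+(q+\log n)D)$ nodes before padding. The second term is $o(n)$, because $q\le n^{\varepsilon/2}$. Let $q$ be the largest even integer with $q^k\le\gamma n/(t\log n)$, where $\gamma>0$ is a small constant. Since $t\le n^{1-\varepsilon}$, we have $q\ge2$ and $m=\Theta(n/(t\log n))$, and the network fits in $n$ nodes. Its diameter is $D$ by Lemma 4(c).

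If fewer than $D+2t$ rounds sufficed, Lemma 5 would give $tB\log n=\Omega(n/(t\log n))$. This contradicts (1) when $c$ is small enough. ∎

We now show that both the term $\sqrt{n/B}$ and the constant $\frac32$ are right.

**Theorem 6.** *On every known network and for every $B\ge1$, Parity can be solved deterministically*

(a) *in $D+O(1+\sqrt{n/B})$ rounds;*

(b) *in $\frac32D+O\big(1+(n\log n/B^2)^{1/3}\big)$ rounds.*

*Proof.* For an integer $1\le t\le n$, let $Z$ be a maximal set of nodes at pairwise distance greater than $2t$. Every node is within distance $2t$ of $Z$. The balls of radius $t$ around the nodes of $Z$ are disjoint and have at least $t$ nodes each, so $|Z|\le n/t$.

On a known network, a flooding schedule can be computed in advance. Items therefore need no labels, and Lemma 1 applies to one-bit items with $\beta=B$.

(a) In $2t$ rounds, along a BFS forest grown from $Z$, each node of $Z$ learns the parity of its tree. These bits are then flooded. The total is at most $2t+D+\lceil n/(tB)\rceil$ rounds. Take $t=\lceil\sqrt{n/B}\rceil$.

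(b) We first find a small set $S$ that is within distance $\rho=\lceil D/2\rceil+2t$ of every node, adapting an argument of Aingworth et al. [2]. Let $Z_v$ consist of the nodes of $Z$ within distance $\rho$ of $v$. Any two sets $Z_v$ and $Z_{v'}$ intersect: both contain a node of $Z$ nearest to the midpoint of a shortest path from $v$ to $v'$.

Let $s=\lceil\sqrt{|Z|\ln n}\rceil$. If $|Z_v|\le s$ for some $v$, take $S=Z_v$. Otherwise, $s$ independent uniform samples from $Z$ miss any given $Z_v$ with probability less than $e^{-s^2/|Z|}\le1/n$. So some set $S$ of at most $s$ nodes meets every $Z_v$.

Next, all nodes of $S$ learn the parity, by running a flood backwards. Consider flooding one item from each $x\in S$. This ends within $F=D+\lceil s/B\rceil$ rounds. Let $r(v,x)$ be the round in which $v$ first receives the item of $x$, and let the parent of $v$ be a neighbor that sent it in that round. The parents form a spanning tree rooted at $x$, and $r(\cdot,x)$ strictly increases away from the root.

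In round $F+1-r(v,x)$, node $v$ sends to its parent the parity of its subtree in this tree. Its children have already reported. Since this reverses part of a legal schedule, no link carries more than $B$ bits in one direction in a round.

Finally, the result is broadcast from $S$ in $\rho$ rounds. The total is $\frac32D+O(t+\sqrt{n\log n/t}/B)$. Take $t=\lceil(n\log n/B^2)^{1/3}\rceil$. ∎

**Corollary 7.** *Let $5\le D\le n^{1-\varepsilon}$ and $B\le c'n/(D\log n)^2$, for a small constant $c'>0$ depending on $\varepsilon$. The worst-case complexity of Parity on known networks is at least $\frac32D-2$. It is $\frac32D\pm O(1)$ if $B\ge\sqrt{n\log n}$. It is $(\frac32+o(1))D$ if $D\to\infty$ and $B=\omega(\sqrt{n\log n/D^3})$.*

*Proof.* Apply Theorem 3 with $t=\lfloor(D-1)/4\rfloor$, and Theorem 6(b). ∎

## 5 OR and Leader Election

In the OR problem, every node must output the disjunction of all input bits. In Leader Election, all nodes must output the identifier of the same node. If $D$ is known, flooding solves both in $D$ rounds with logarithmic bandwidth. On an unknown network, the difficulty lies in knowing when to stop.

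**Theorem 8.** *Let $n$, $D$, $B$ and $t$ be as in Theorem 3, with $c$ small enough.*

(a) *An algorithm that solves OR on all unknown networks with $n$ nodes needs at least $D+2t$ rounds on some network of diameter $D$.*

(b) *The same holds for Leader Election if the algorithm is told only that the number of nodes lies in $[n,2n]$, and must be correct on all such networks.*

*Proof.* Suppose that the algorithm runs in $T<D+2t$ rounds on all $n$-node networks of diameter $D$. We solve Disjointness.

Let $m=2^k$. The universe is $\{0,1\}^k$ without the four strings $0^k$, $1^k$, $01^{k-1}$ and $10^{k-1}$. Alice adds the first two strings to her set, obtaining $X$. Bob adds the last two to his set, obtaining $Y$. They use the $2k$ rectangles
$$\{i\in X:i_h=\sigma\}\times\{j\in Y:j_h\ne\sigma\},\qquad h\in[k],\ \sigma\in\{0,1\}.$$
These are nonempty because of the added strings, and they cover $(i,j)$ exactly when $i\ne j$.

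Alice builds the left side of $N(\mathcal Q)$. Bob builds the right side and the bridges. Each side is padded to a fixed size and uses a fixed set of identifiers, and the bridges and their endpoints have fixed identifiers. We can take $m=\Theta(n/(t\log n))$ with $n$ nodes in total.

The players simulate $4t$ rounds by exchanging the messages on the first edge of each bridge, which costs $16tkB$ bits. By Lemma 4(d), Bob then knows the behavior of every $y_j$ through round $T$.

(a) All inputs are 0. Bob accepts if every $y_j$ has output 0 by round $T$. If the sets are disjoint, the diameter is $D$, so he accepts with probability at least $3/4$.

If $i\in X\cap Y$, then $\operatorname{dist}(x_i,y_i)>T$ by Lemma 4(b). So $y_i$ behaves through round $T$ as it would if $x_i$ held 1. On that input the output 0 is wrong, so Bob accepts with probability at most $1/4$.

(b) The players simulate two copies of the network, with identifiers $1,\dots,n$ and $n+1,\dots,2n$, using the same shared random string. Bob accepts if, in both copies, every $y_j$ has output an identifier of its own copy by round $T$. If the sets are disjoint, he accepts with probability at least $1/2$.

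If $i\in X\cap Y$, join the two copies of $x_i$ by an edge. This gives a network with $2n$ nodes, in which the two copies of $y_i$ behave through round $T$ as in the separate executions. Acceptance means that they output different leaders, so it has probability at most $1/4$. A constant number of repetitions distinguishes the two cases.

In both parts we obtain $tB\log n=\Omega(n/(t\log n))$, contradicting (1). ∎

The next theorem nearly matches this bound. It also gives every node a way to stop, which we use in the remaining sections.

**Theorem 9.** *Let $B=\Omega(\log n)$. On an unknown network, Parity, OR and Leader Election can be solved deterministically so that each node $v$ outputs in a round $U_v$ with*
$$\operatorname{ecc}(v)\le U_v\le\operatorname{ecc}(v)+O\big(\lceil\sqrt{n/b}\,\rceil\log^*n\big).$$
*It suffices to know $n$ up to a constant factor.*

*Proof.* Apply Lemma 2 with $t=\lceil\sqrt{n/b}\rceil$. Let $K=O(n/t)$ and $\rho=O(t)$ be the known bounds on the number and depth of the fragments. Each root computes the parity, OR or minimum identifier of its fragment. At a common round, all roots start flooding these values, labeled with their identifiers. We count rounds from that moment.

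Put $\lambda=2\rho+1+\lceil K/b\rceil=O(t)$. A node $v$ outputs once it holds at least one item and has received no new item for $\lambda$ rounds.

Suppose that the latest new item reached $v$ in round $\tau$, and that some item is still missing. By connectivity, there are adjacent fragments $C$ and $C'$ such that $v$ holds the item of $C$ but not that of $C'$. The root of $C$ is within distance $\tau$ of $v$, so the root of $C'$ is within distance $\tau+2\rho+1$. By Lemma 1, its item arrives by round $\tau+\lambda$. Hence $v$ outputs only when it holds all items.

By Lemma 1, $v$ outputs by round $\operatorname{ecc}(v)+\lceil K/b\rceil+\lambda$. Some root is at distance at least $\operatorname{ecc}(v)-\rho$ from $v$, and $\lambda\ge\rho$, so $v$ does not output before round $\operatorname{ecc}(v)$. ∎

## 6 Minimum Spanning Tree

In the MST problem, each node must output its incident edges in a minimum spanning tree. We first show that the terms $D$ and $\sqrt{n/B}$ really add up.

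**Theorem 10.** *There is $c>0$ such that the following holds. Let $B\ge1$, and let $t\ge1$ be an integer with $3t+2\le D\le n/4$ and $t\le c\sqrt{n\log n/B}$. On some known network with $n$ nodes and diameter $D$, MST needs at least $D+t$ rounds.*

**The network.** Let $\Gamma=\lfloor n/(6t)\rfloor\ge2$ and $L=D-t-1\ge2t+1$.

- There are $\Gamma$ disjoint paths of length $2t$, called *legs*. Leg $h$ runs from $p_h$ to $p'_h$.
- A node $a$ is adjacent to every $p_h$, and a node $a'$ is adjacent to every $p'_h$.
- A node $v$ is joined to $a$ and to $a'$ by two paths of length $L$, called *arms*.
- So far we have used fewer than $n$ nodes. The remaining nodes are *twins* of $a'$, that is, they have the same neighbors as $a'$.
- There may also be edges among the nodes $p_h$. In this section there are none.

A leg and the two arms form a cycle of length $2D$, and two legs lie on a cycle of length $4t+4\le2D$. A twin can replace $a'$ in these cycles, and it is at distance 2 from $a'$ and from the other twins. So the diameter is at most $D$. The midpoint of a leg is at distance exactly $D$ from $v$.

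Alice chooses the weights of the edges inside $\{a,p_1,\dots,p_\Gamma\}$. Bob chooses the weights of the edges from the nodes $p'_h$ to $a'$ and its twins. He also chooses the weight of the edge $f$ at $v$ on the arm of $a'$. All other weights are fixed.

**Lemma 11.** *If $T<D+t$, Alice can send one message of $(2t+1)B$ bits from which Bob can compute the behavior of $v$ through round $T$.*

*Proof.* The endpoints of Bob's edges are at distance at least $2t+1$ from $a$. So Alice can compute the messages that $a$ sends into its arm in the first $2t+1$ rounds, and she sends these.

Bob deletes the first edge of that arm and simulates the remaining network, feeding Alice's messages into the arm. A later message of $a$ could not affect $v$ before round $(2t+2)+(L-1)=D+t$. In the remaining network, the endpoints of Alice's edges are at distance at least $2t+1+L=D+t$ from $v$. So Bob may substitute arbitrary values for the later messages and for Alice's weights. ∎

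*Proof of Theorem 10.* We solve Augmented Index on $\Gamma\lfloor\log n\rfloor$ bits. Alice cuts her string into numbers $w_1,\dots,w_\Gamma$ of $\lfloor\log n\rfloor$ bits each, most significant bit first. She gives the edge $\{a,p_h\}$ weight $2w_h+3$.

Suppose that Bob's position lies in $w_g$. He forms a number $\theta$ of the same length from the known prefix of $w_g$, followed by a 1 and then by zeros. His bit is 1 exactly when $\theta\le w_g$. He gives $f$ weight $2\theta+2$, gives $\{p'_g,a'\}$ weight 1, and gives his other edges weight $n^2$. All fixed weights are 1.

The graph is connected without the edges of weight $n^2$, so no MST uses them. Among the other edges, the only cycles through $f$ pass through leg $g$ and the edge $\{a,p_g\}$, and all their remaining edges have weight 1. Thus $f$ is in the MST exactly when $\theta\le w_g$, and the output of $v$ reveals Bob's bit.

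If fewer than $D+t$ rounds sufficed, Lemma 11 would give $(2t+1)B\ge\Gamma\lfloor\log n\rfloor/6$. This means $t^2B=\Omega(n\log n)$, which is false for small $c$. ∎

For the upper bound, we cannot gather edges at a root and broadcast the answer, since that crosses the network twice. Instead, every node filters the edges that pass through it.

**Theorem 12.** *Let $b\ge7$. On an unknown network, a randomized algorithm solves MST with high probability, and each node $v$ outputs by round $\operatorname{ecc}(v)+\tilde O(1+n^{3/b}\sqrt{n/b})$. In particular, the overhead is $\tilde O(1+\sqrt{n/B})$ for $B=\Omega(\log^2n)$. For every constant $\delta>0$, it is $O(n^{1/2+\delta})$ for some $B=O(\log n)$.*

The algorithm uses random start times as in Miller, Peng and Xu [14]. Its analysis is in the spirit of the sampling lemma of Karger, Klein and Tarjan [11] and the filtered broadcast of Bernstein and Nanongkai [4].

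*Proof.* Apply Lemma 2 with $t=\lceil n^{3/b}\sqrt{n/b}\rceil$, obtaining at most $K=O(n/t)$ fragments. Neighbors exchange fragment identifiers. An edge between two fragments is then described by one item, and we call its endpoint of smaller identifier its *owner* $o(e)$.

For a set $A$ of such edges, let $\operatorname{MSF}(A)$ be the minimum spanning forest of $A$ after contracting the fragments. It has fewer than $K$ edges. An edge of $A$ belongs to it exactly when no path of lighter edges of $A$ joins its ends. Hence, for $A'\subseteq A$:

- (F1) $\operatorname{MSF}(A)\cap A'\subseteq\operatorname{MSF}(A')$.
- (F2) If $\operatorname{MSF}(A)\subseteq A'$, then $\operatorname{MSF}(A')=\operatorname{MSF}(A)$.

*The algorithm.* Let
$$\eta=\min\Big\{\frac12,\ \frac{b\,n^{-6/b}}{3K}\Big\},\qquad \Delta=\Big\lceil\frac{5\ln n}{\eta}\Big\rceil=O(t\log n).$$
For each edge $e$ between fragments, its owner independently draws $g_e$ with $\Pr[g_e=j]=\eta(1-\eta)^j$ for $j\ge0$. It *releases* $e$ at time $\Delta-g_e$, counted from the start of this phase.

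Let $F_v(\tau)$ be the MSF of all edges that $v$ has released or received by time $\tau$. In round $\tau+1$, node $v$ sends $F_v(\tau)\setminus F_v(\tau-1)$ to all its neighbors. We analyze this process with unlimited bandwidth and with negative times allowed, and then show that neither is needed.

*Correctness.* Define
$$A_v(\tau)=\{e:\ \Delta-g_e+\operatorname{dist}(o(e),v)\le\tau\}.$$
We claim that $F_v(\tau)=\operatorname{MSF}(A_v(\tau))$. This holds before the first release, and we proceed by induction on $\tau$. All edges that $v$ has released or received lie in $A_v(\tau)$. By (F2), it suffices to show that these include every $e\in\operatorname{MSF}(A_v(\tau))$.

This is clear if $o(e)=v$. Otherwise, let $u$ be a neighbor of $v$ that is closer to $o(e)$. Then $e\in A_u(\tau-1)\subseteq A_v(\tau)$. By (F1) and induction, $e\in F_u(\tau-1)$. So $u$ has sent $e$ by round $\tau$, which proves the claim.

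From time $\Delta+\operatorname{ecc}(v)$ on, $A_v$ contains all edges between fragments. Then $F_v$ consists of exactly the MST edges between fragments.

*Bandwidth.* Fix $v$ and $\tau$, and put $\theta_e=\Delta+\operatorname{dist}(o(e),v)-\tau$. Then $e\in A_v(\tau)$ exactly when $g_e\ge\theta_e$. By (F1), an edge of $F_v(\tau)\setminus F_v(\tau-1)$ is not in $A_v(\tau-1)$, so it has $g_e=\theta_e$.

Condition on the set $A_v(\tau)$. This fixes $F_v(\tau)$ and leaves the variables $g_e$ independent. By memorylessness, each edge of $F_v(\tau)$ has $g_e=\theta_e$ with probability at most $\eta$. So $v$ sends $b$ or more edges in round $\tau+1$ with probability at most
$$\binom Kb\eta^b\le\Big(\frac{3K\eta}{b}\Big)^b\le n^{-6}.$$
Also, each edge has a negative release time with probability at most $(1-\eta)^\Delta\le n^{-5}$. Take a union bound over all edges, all nodes and all times $0\le\tau\le\Delta+n$. With high probability, the process starts at time 0 or later and fits in half the bandwidth.

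*Stopping.* The other half of the bandwidth runs the algorithm of Theorem 9 from the beginning. If the releasing phase starts in round $r_0=O(t\log^*n)$, node $v$ outputs in round $r_0+\Delta+U_v$. ∎

## 7 Single Source Shortest Path

In $\alpha$-approximate SSSP, every node must output a value between $d$ and $\alpha d$, where $d$ is its weighted distance from a given source $s$. For large $D$ and small $B$, the overhead is polynomially larger than that of MST, for every constant $\alpha$.

**Theorem 13.** *For every constant $\alpha\ge1$ there are $\gamma,c>0$, with $\gamma=1$ if $\alpha<3$, such that the following holds. Let $B\ge1$, and let $t\ge1$ be an integer with*
$$3t+2\le D\le n/4\qquad\text{and}\qquad t\le c\,(n^{1+\gamma}/B)^{1/(2+\gamma)}.$$
*On some known network with $n$ nodes and diameter $D$, $\alpha$-approximate SSSP needs at least $D+t$ rounds.*

*Proof.* We use the network of Section 6, with a fixed twin of $a'$ as the source. On the nodes $p_1,\dots,p_\Gamma$ we place a graph $\Lambda$ with girth greater than $\alpha+1$ and $\Omega(\Gamma^{1+\gamma})$ edges. Such graphs exist for some $\gamma>0$ depending on $\alpha$ [7]. For $\alpha<3$, a balanced complete bipartite graph gives $\gamma=1$. Encoding bits in a graph of high girth is a familiar device from streaming lower bounds [8].

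We solve Index on the edges of $\Lambda$. Alice gives an edge of $\Lambda$ weight $n^2$ if its bit is 1, and weight $n^3$ otherwise. Her other edges get weight $n^3$.

Suppose that Bob's position is the edge $\{p_i,p_j\}$. He gives weight 1 to $\{s,p'_i\}$, $\{p'_j,a'\}$ and $f$, and weight $n^3$ to his other edges. The edges from the twins to the arm have fixed weight $n^3$. All other fixed weights are 1.

If Bob's bit is 1, the distance from $s$ to $v$ is at most $n^2+n$. Suppose that it is 0. A path from $s$ to $v$ that avoids all edges of weight $n^3$ must go from $p_i$ to $p_j$ inside $\Lambda$, without using $\{p_i,p_j\}$. This takes at least $\lfloor\alpha\rfloor+1$ edges of weight $n^2$. So the distance exceeds $\alpha(n^2+n)$, and the output of $v$ reveals the bit.

If fewer than $D+t$ rounds sufficed, Lemma 11 would give $tB=\Omega((n/t)^{1+\gamma})$. This is false for small $c$. ∎

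For $1<\alpha<3$ the bound is nearly tight. The algorithm uses Nanongkai's skeleton and rounding technique [16], with delays scaled to the bandwidth as in [17]. We include the proof because no step may hide a multiple of $D$.

**Theorem 14.** *Let $B=\Omega(\log n)$, and let $0<\epsilon\le1$ be a constant. On an unknown network, a randomized algorithm solves $(1+\epsilon)$-approximate SSSP with high probability, and each node $v$ outputs by round $\operatorname{ecc}(v)+\tilde O(1+(n^2/B)^{1/3})$.*

*Proof.* Let $t=\lceil(n^2/b)^{1/3}\rceil$. The skeleton $S$ contains $s$, and every other node independently with probability $\min\{1,4\ln n/t\}$. Fix a shortest path from $s$ to each node. With high probability, $|S|\le k$ for a known $k=O(n\log n/t)$, and any $t$ consecutive nodes of these paths include a node of $S$.

*Local phase.* Each node $v$ computes an upper estimate $\tilde d(x,v)$, possibly infinite, of its weighted distance from each $x\in S$. The estimate will be within a factor $1+\epsilon$ whenever some shortest path from $x$ to $v$ has at most $t$ edges.

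For each of the $O(\log n)$ scales $2^i$, round the weights up to multiples of $\epsilon2^i/t$, and use that quantity as the unit. A path with at most $t$ edges and weight in $[2^i,2^{i+1})$ grows by a factor of at most $1+\epsilon$. Its rounded length is at most $3t/\epsilon$ units.

From each $x\in S$, run a weighted BFS up to that length. A node at rounded distance $r$ from $x$ sends a single item, $r+1$ steps after this search starts. By then its distance is final, because all rounded weights are at least one unit.

Each $x$ delays its search by an independent uniform number of steps in $\{1,\dots,\lceil k/b\rceil\}$, and its items carry this delay. The number of items that a given node sends in a given step is a sum of independent indicators with total mean at most $b$. By a Chernoff bound, it is $O(b+\log n)$ for all nodes and steps, with high probability. We can therefore allot $O(\log n)$ rounds to each step. The phase has a known duration of $O((t+k/b)\log^2n)=\tilde O(t)$ rounds.

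*Global phase.* The skeleton nodes flood the at most $k^2$ estimates between pairs of them. By Lemma 1, node $v$ receives them all within $\operatorname{ecc}(v)+\lceil k^2/b\rceil=\operatorname{ecc}(v)+\tilde O(t)$ rounds. It computes the minimum total estimate over all sequences $s=x_0,x_1,\dots,x_r,v$ with every $x_i\in S$.

This value is at least the true distance. It is also at most $1+\epsilon$ times that distance, because $S$ cuts the fixed shortest path into pieces of at most $t$ edges.

As before, the algorithm of Theorem 9 runs alongside, and $v$ outputs a known number $\tilde O(t)$ of rounds after $U_v$. Since $\sqrt{n/b}\le t$, the bound follows. ∎

## 8 Conclusion

The diameter term cannot be separated from the bandwidth. Parity, OR and leader election look insensitive when constants are hidden, yet in the settings above they need about as much bandwidth as MST to finish close to time $D$. MST and approximate SSSP, which share the bound $\tilde O(D+\sqrt{n/B})$, have different overheads.

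Three gaps remain. For Parity with very small bandwidth and diameter, we only know that the optimal coefficient of $D$ lies between $\frac32$ and 2. For OR and Leader Election, we do not know whether the coefficient $\frac32$ can be achieved. Finally, our MST algorithm matches the lower bound up to polylogarithmic factors for $B=\Omega(\log^2n)$, but loses a factor $n^\delta$ at $B=O(\log n)$.
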